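\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Varextropy and log-concavity]{Varextropy of tilted doubly truncated random variables characterizes log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A log-concave density on $\R^d$ has varentropy at most $d$, and varextropy at most $(4/3)^d-1$ times its squared extropy. Both bounds survive exponential tilting and truncation to a box of any orientation. We prove the converse: a density all of whose tilted truncations obey one of these bounds is log-concave. No smoothness, positivity or support condition is needed, and the same holds for the sharp comparison of any two R\'enyi entropies of finite positive order.

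For densities that are continuous and positive on an open convex support, the characterization is stable. If the bound is exceeded by at most a small $\varepsilon$ (on a logarithmic scale for varextropy), then on every segment the log-density is within mean square $(1+o(1))\varepsilon$ of a concave function. The constant $1$ is optimal. In dimension one, such a density is within relative entropy $O(\varepsilon)$ of a log-concave density, and this order is optimal.
\end{abstract}

\maketitle

\section{\bf Introduction and Preliminaries}

Let $X$ have density $f$ on $\R^d$. The spread of the information content $-\log f(X)$ around the Shannon entropy is measured by the varentropy
\begin{equation}
VJ(X)=\Var(\log f(X)).
\end{equation}
The extropy of Lad et al.\ \cite{Lad} and the varextropy of Vaselabadi et al.\ \cite{Vas} are
\begin{equation}
J(X)=-\frac12\int f^2,\qquad V(X)=\frac14\int f^3-\frac14\Big(\int f^2\Big)^2 .
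\end{equation}
For the doubly truncated variable $(X\mid t_1<X<t_2)$, these become the interval extropy $IJ(t_1,t_2)$ of Buono et al.\ \cite{BKL} and the interval varextropy $IV(t_1,t_2)$ of Zamini et al.\ \cite{ZGG}.

Much of the work on these measures asks what they reveal about the distribution. Di Crescenzo and Paolillo \cite{DP} studied lifetimes with constant residual varentropy. Chaudhary and Gupta \cite{CG} characterized the uniform law by zero varextropy. Zamini et al.\ \cite{ZGG} obtained bounds for $IV$, and showed that a positive differentiable density on $(0,\infty)$ with constant $IV$ is exponential.

Sharp bounds are known for log-concave densities. Following Bobkov and Madiman \cite{BM}, Nguyen \cite{Ng} and Wang \cite{Wa} proved that $VJ(X)\le d$ in this class. Fradelizi et al.\ \cite{FMW} derived this from the fact that, for every log-concave density $f$ on $\R^d$,
\begin{equation}\label{FMW}
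\alpha\longmapsto \alpha^d\int f^\alpha\quad\text{is log-concave on }(0,\infty).
\end{equation}
Taking $\alpha=1,2,3$ gives $V(X)\le((4/3)^d-1)J(X)^2$.

Log-concavity is preserved by truncation to a convex set and by multiplication by $e^{\langle\theta,x\rangle}$. So the bounds also hold for every tilted truncation of a log-concave density. We prove that this property characterizes log-concavity among all densities. On the line, the statement for varextropy is
\begin{equation}\label{main1}
f\text{ is log-concave}\iff 3\,IV_\theta(t_1,t_2)\le IJ_\theta(t_1,t_2)^2\ \text{ for all }\theta,t_1,t_2,
\end{equation}
where the subscript refers to $e^{\theta x}f(x)$ and $(t_1,t_2)$ is any bounded interval of positive probability. We know of no earlier converse to the varentropy bound or to \eqref{FMW}.

Testing a sharp inequality against concentrated weights is a familiar way to prove a converse; see Berndtsson \cite{Be} for H\"ormander's estimate. For a smooth positive density, that idea and a Laplace expansion give \eqref{main1}. The expansion says nothing about rough densities, zeros or disconnected supports. It also gives no information once the bound is relaxed by a fixed $\varepsilon>0$. We handle arbitrary densities by a monotonicity formula for generalized failure rates. For the relaxed bound, we prove a John--Nirenberg inequality for approximation by convex functions.

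Section \ref{s2} defines the measure and gives examples and two basic properties. Section \ref{s3} proves the characterization in every dimension. Section \ref{s4} proves sharp stability bounds for densities that are continuous and positive on an open convex support.

\section{\bf Tilted Interval Varextropy Measure}\label{s2}

Fix three orders $0<\alpha_1\le\alpha_2\le\alpha_3<\infty$. For a function $y(\alpha)$, let $\D y=2\,y[\alpha_1,\alpha_2,\alpha_3]$ be twice its second divided difference. Derivatives are used at repeated orders, from the left at $\alpha_3$. For smooth $y$,
\begin{equation}
\D y=\int y''\,d\pi ,
\end{equation}
where the probability measure $\pi$ is a point mass if $\alpha_1=\alpha_3$ and has a triangular density on $[\alpha_1,\alpha_3]$ otherwise. For a density $g$, put
\begin{equation}
S(g)=\D\Big(\log\int g^\alpha\Big),\qquad s_0=-\D(\log\alpha)>0 .
\end{equation}
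The integrands in $S(g)$ are the functions $g^\alpha(\log g)^j$, where $\alpha$ occurs more than $j$ times among the orders. We call them the \emph{basic functions} of $g$, and set $S(g)=\infty$ if one of them is not integrable. Neither a constant factor nor an affine change of variables alters $S$. Every exponential density has $S=s_0$.

For a bounded rectangular box $K$ of any orientation with $\int_Kf>0$, and for $\theta\in\R^d$, let $f_{K,\theta}$ be the density proportional to $f(x)e^{\langle\theta,x\rangle}1_K(x)$. The \emph{excess} of $f$ is
\begin{equation}
\E(f)=\sup_{K,\theta}S(f_{K,\theta})-d\,s_0 .
\end{equation}
This definition does not require $f$ to be normalized.

\begin{remark}\label{R1}
The orders $(1,1,1)$ give $S=VJ$ and $s_0=1$. The orders $(1,2,3)$ give $S=\log(1+V/J^2)$ and $s_0=\log(4/3)$. The orders $1,p,q$ with $p<q$ give $S=2(H_p-H_q)/(q-p)$, where $H_p$ is the R\'enyi entropy and $H_1$ is the Shannon entropy.
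\end{remark}

The first example identifies the extremal case. The other two show that both truncation and tilting are needed.

\begin{exmp}
Truncate an $Exp(\lambda)$ variable to $(t_1,t_2)$. The truncated density, evaluated at the truncated variable, is uniform on an interval of length $\lambda$. Hence
\[
IV(t_1,t_2)=\frac{\lambda^2}{48},\qquad \frac{IV(t_1,t_2)}{IJ(t_1,t_2)^2}=\frac13\tanh^2\frac{\lambda(t_2-t_1)}2 .
\]
The expression printed for $IV$ in \cite[Example 2.1]{ZGG} equals the upper bound $IJ^2/3$, which is reached only in the limit of long intervals.
\end{exmp}

\begin{exmp}
Let $f$ be a density on $[0,1]$ with $|\log f|\le\eta$. The second derivative of $\log\int_If^\alpha$ is a variance of $\log f$, so every truncation has $S\le\eta^2$. This is less than $s_0$ for small $\eta$, whether or not $f$ is log-concave.
\end{exmp}

\begin{exmp}
Let $f(x)\propto\exp(-x^2/2+\eta\cos Nx)$, with $\eta$ small and $\eta N^2>1$. This density is not log-concave. Each untruncated tilt is a normal density times a factor $e^{O(\eta)}$, so it has $S=s_0/2+O(\eta)<s_0$.
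\end{exmp}

\subsection{\bf Some Properties of the Measure}
Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ are positive and depend only on the three orders.

\begin{lemma}\label{slice}
We always have $\E(f)\ge0$. Suppose that $\E(f)<\infty$. In each direction, for almost every line, the restriction of $f$ either vanishes a.e.\ or has one-dimensional excess at most $\E(f)$. If $f$ is continuous and positive on an open set, the same bound holds on every compact segment in that set.
\end{lemma}

\begin{proof}
We may assume $\E(f)<\infty$, so the basic functions are locally integrable. Use orthonormal coordinates $(t,y)\in\R\times\R^{d-1}$. Regard the basic functions as maps from $y$ to $L^1(-R,R)$, for $R=1,2,\dots$. Almost every $y_0$ is a Lebesgue point of all these maps. For such $y_0$ and $K=I\times(y_0+[0,\eta]^{d-1})$, as $\lambda\to\infty$,
\[
\lambda^{d-1}\int_K f^\alpha e^{\alpha\theta t-\alpha\lambda\sum_i(y-y_0)_i}\longrightarrow\alpha^{1-d}\int_If(t,y_0)^\alpha e^{\alpha\theta t}\,dt
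\]
at the three orders, together with the required derivatives in $\alpha$. If the limit is positive, $S$ therefore tends to $(d-1)s_0+S(f(\cdot,y_0)_{I,\theta})$. This proves the bound on lines. In the continuous case the same limit holds for each compact segment when $\eta$ is small. Finally, tilting in all $d$ coordinates from a Lebesgue point of the basic functions at which $f>0$ gives $S\to d\,s_0$. Hence $\E(f)\ge0$.
\end{proof}

\begin{lemma}\label{alg}
Put $\gamma=\D(1/\alpha)>0$. Suppose that $\D z\ge0$ and $\D(z/\alpha)=0$, and write $u=z(\alpha_1)$. Then
\begin{align}
\D e^z&\gtrsim e^u\min(1,u^2),\label{alg1}\\
\big|\gamma^{-1}\D(e^z/\alpha)-1\big|&\lesssim \D e^z+1_{\{u<-1\}}.\label{alg2}
\end{align}
\end{lemma}

\begin{proof}
We may replace $z$ by its Hermite interpolant
\[
z=u+v(\alpha-\alpha_1)+wq(\alpha),\qquad q(\alpha)=(\alpha-\alpha_1)(\alpha-\alpha_3).
\]
The hypotheses give $w\ge0$ and $|u|\lesssim|v|+w$. Since $\D(qy)=2y(\alpha_2)$,
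\begin{equation}\label{alg3}
e^{-u}\D e^z=v^2\int e^{v(\alpha-\alpha_1)}d\pi+2e^{v(\alpha_2-\alpha_1)}\int_0^we^{tq(\alpha_2)}dt .
\end{equation}
For $|v|\le1$, this is $\gtrsim v^2+\min(1,w)$. For $|v|\ge1$, the first term is
\begin{equation}\label{alg4}
\gtrsim 1+|v|\int_0^1e^{tv(\alpha_3-\alpha_1)}dt .
\end{equation}
This is clear if $\alpha_1=\alpha_3$. Otherwise it holds because $\pi$ has mass $\gtrsim v^{-2}$ within distance $1/|v|$ of each end of $[\alpha_1,\alpha_3]$. Thus $\D e^z\gtrsim e^u\min(1,v^2+w)$, which implies \eqref{alg1}.

If $v^2+w\le1$, the left side of \eqref{alg2} equals $\gamma^{-1}|\D((e^z-1-z)/\alpha)|$, which is $\lesssim v^2+w^2\lesssim\D e^z$. If $v^2+w>1$, then \eqref{alg3} and \eqref{alg4} bound all three Newton coefficients $e^u$, $e^z[\alpha_1,\alpha_3]$ and $\frac12\D e^z$ in absolute value by $C\,\D e^z$. Now $\D(e^z/\alpha)$ is a fixed linear combination of them, and $1\lesssim e^u+1_{\{u<-1\}}$. This proves \eqref{alg2}.
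\end{proof}

\section{\bf A Characterization of Log-concavity}\label{s3}

As in \cite{DP} and \cite{ZGG}, we differentiate with respect to a truncation point. Here this is done for several powers of the tilted density at once.

\begin{theorem}\label{T1}
Let $f$ be any density on $\R^d$, and fix any orders $0<\alpha_1\le\alpha_2\le\alpha_3<\infty$. Then $\E(f)=0$ if and only if $f$ agrees almost everywhere with a log-concave density.
\end{theorem}

\begin{proof}
If $f$ is log-concave, \eqref{FMW} and Lemma \ref{slice} give $\E(f)=0$. Conversely, assume $\E(f)=0$. In Steps 1--4, $d=1$.

Let $\mathcal L$ be the set of common Lebesgue points of the basic functions at which $f>0$. Each point of $\mathcal L$ is a density point of $\mathcal L$, so the convex hull $\Omega$ of $\mathcal L$ is an open interval. Fix $t_2\in\mathcal L$ and put $\Omega'=\Omega\cap(-\infty,t_2)$. Every compact subset of $\Omega'$ has infinitely many points of $\mathcal L\cap\Omega'$ on each side. All limits below are as $\theta\to\infty$.

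\smallskip\noindent\emph{Step 1: a monotone quantity.}
For $x\in\Omega'$ and $\theta>0$, set
\[
F_\alpha(x)=\alpha\theta\int_x^{t_2}f(y)^\alpha e^{-\alpha\theta(y-x)}dy,\qquad
P_\alpha=-\frac{\log F_\alpha}{\alpha},\qquad h_\alpha=\frac{\theta f^\alpha}{F_\alpha}.
\]
Thus $\alpha h_\alpha$ is the generalized failure rate \cite{NR} of $(f(x)e^{-\theta x})^\alpha$ at the left truncation point. The hypothesis for the interval $(x,t_2)$ reads $\D\log F_\alpha(x)\le0$. The function $P_\alpha$ is locally absolutely continuous, with $P_\alpha'=h_\alpha-\theta$. On $\mathcal L$ we have $F_\alpha\to f^\alpha$ and $P_\alpha\to-\log f$. These statements also hold after the differentiations in $\alpha$ required by $\D$.

Define
\[
M=\D P_\alpha,\qquad m=\theta e^{M/\gamma},\qquad z(\alpha)=\log(h_\alpha/m),\qquad u=z(\alpha_1),
\]
with $u=-\infty$ where $f=0$. Where $f>0$, we have $z=\alpha(P_\alpha+\log f)-M/\gamma$. Hence
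\[
\D z=-\D\log F_\alpha\ge0,\qquad \D(z/\alpha)=0,\qquad M'=\D h_\alpha=m\,\D e^z .
\]
Where $f=0$, we have $M'=0$ a.e. By Lemma \ref{alg}, $M$ and $m$ are nondecreasing. Since $M\to0$ on $\mathcal L\cap\Omega'$, it follows that $m/\theta\to1$ uniformly on each compact interval $U\subset\Omega'$, and that
\begin{equation}\label{energy}
\int_UM'\to0,\qquad \theta\int_Ue^u\min(1,u^2)\,dx\to0 .
\end{equation}
The second integral gives little weight to the set where $f$ is small. The next two steps control that set.

\smallskip\noindent\emph{Step 2: comparison of two tilts.}
Write $g=f^{\alpha_1}$, $\lambda=\alpha_1\theta$, $G_\lambda=F_{\alpha_1}$ and
\[
r_\lambda=g/G_\lambda=e^um/\theta,\qquad \tau(x)=\lambda x-\log G_\lambda(x),\qquad\text{so that }\ \tau'=\lambda r_\lambda .
\]
Choose a compact interval $U'\subset\Omega'$ that contains $U$ and two points of $\mathcal L$ on each side of $U$. The increment of $\tau$ over each component of $U'\setminus U$ tends to infinity. By \eqref{energy}, there are $\eta_\lambda\to0$ such that
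\[
N_\lambda=\{x\in U':|r_\lambda(x)-1|>\eta_\lambda\}\quad\text{satisfies}\quad\lambda\int_{N_\lambda}r_\lambda\to0 .
\]
Uniformly for $x<y$ in $U'$, the increment $\sigma=\tau(y)-\tau(x)$ therefore satisfies
\begin{equation}\label{tau}
\sigma\le(1+\eta_\lambda)\,\lambda\big(y-x-|N_\lambda\cap(x,y)|\big)+o(1).
\end{equation}
For fixed $x$, changing the variable from $y$ to $\sigma$ gives
\begin{equation}\label{two}
\frac{G_{2\lambda}(x)}{G_\lambda(x)}=2\int_0^\infty e^{-\lambda(y(\sigma)-x)-\sigma}\,d\sigma ,
\end{equation}
where $y(\sigma)$ is the first point at which the increment equals $\sigma$.

Let $x\in U'\setminus(N_\lambda\cup N_{2\lambda})$ with $x\le\max U$, and put $\nu=\lambda|N_\lambda\cap(x,y(5))|$. The left side of \eqref{two} is $r_\lambda(x)/r_{2\lambda}(x)=1+o(1)$. By \eqref{tau}, the right side is at most
\[
2\int_0^5e^{-2\sigma}d\sigma+2e^{-\nu}\int_5^\infty e^{-2\sigma}d\sigma+o(1).
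\]
Hence $\nu=o(1)$, uniformly in such $x$.

Since $r_\lambda\le2r_{2\lambda}$, the set $N_\lambda\cup N_{2\lambda}$ has $d\tau$-measure $o(1)$. So every interval $Q\subset U$ of length $2/\lambda$ is preceded by such a point $x$, within $\tau$-distance $1$. By \eqref{tau}, $Q\subset[x,y(5)]$, and thus $|N_\lambda\cap Q|=o(|Q|)$. It follows that
\[
\int_Q|(\log G_\lambda)'|=\lambda\int_Q|1-r_\lambda|=o(1).
\]
We have proved the following, uniformly in $Q$:
\begin{equation}\label{flat}
\begin{gathered}
\log G_\lambda\text{ has oscillation }o(1)\text{ on }Q,\\
\log g=\log G_\lambda+o(1)\text{ on all but a fraction }o(1)\text{ of }Q .
\end{gathered}
\end{equation}

\smallskip\noindent\emph{Step 3: the set $\{u<-1\}$ is small.}
The interval $U$ was arbitrary, so \eqref{flat} also holds in $U'$, for all large $\lambda$. Hence each sufficiently short interval $Q\subset U'$ has a constant $a_Q$ such that $|\log g-a_Q|\le0.01$ on at least $99\%$ of $Q$.

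Let $x\in U$ be a point of approximate continuity of $g$ with $u(x)<-1$. Let $Q_j$ have centre $x$ and length $2^{1-j}/\lambda$. By \eqref{flat}, we may take $a_{Q_0}=\log G_\lambda(x)$. Consecutive constants $a_{Q_j}$ differ by at most $0.02$, and they are eventually below $\log G_\lambda(x)-0.8$. So some $a_{Q_j}$ is within $0.02$ of $\log G_\lambda(x)-\frac12$. At least half of that $Q_j$ lies in
\[
A=\{y\in U':-\tfrac34<u(y)<-\tfrac14\}.
\]
The Hardy--Littlewood maximal inequality for $1_A$, and \eqref{energy} for $U'$, now give
\begin{equation}\label{gap}
|U\cap\{u<-1\}|\lesssim|A|=o(1/\theta).
\end{equation}
In particular, $f>0$ a.e.\ on $\Omega'$.

\smallskip\noindent\emph{Step 4: convexity.}
Put $\Phi=\gamma^{-1}\D(P_\alpha/\alpha)$. Then $\Phi\to-\log f$ on $\mathcal L\cap\Omega'$, and $\Phi'=\gamma^{-1}\D(h_\alpha/\alpha)-\theta$. By \eqref{alg2}, \eqref{energy} and \eqref{gap},
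\[
\int_U|\Phi'-(m-\theta)|\lesssim\int_UM'+\theta\,|U\cap\{u<-1\}|\longrightarrow0 .
\]
Since $m-\theta$ is nondecreasing, $\Phi$ is uniformly within $o(1)$ of a convex function on $U$. As $U$ and $t_2$ were arbitrary, $-\log f$ satisfies the convexity inequality at any three points of $\mathcal L$. The set $\mathcal L$ has full measure in $\Omega$, so $-\log f|_{\mathcal L}$ extends to a convex function on $\Omega$. Outside $\Omega$, $f=0$ a.e. This settles $d=1$.

\smallskip\noindent\emph{Step 5: higher dimensions.}
Lemma \ref{slice}, the case $d=1$ and Fubini's theorem give
\begin{equation}\label{ae}
f((1-t)x+ty)\ge f(x)^{1-t}f(y)^t\quad\text{for a.e. }(x,y,t)\in\R^d\times\R^d\times(0,1).
\end{equation}
Let $f_*$ be the approximate lower limit of $f$, which equals $f$ a.e. Fix $x,y$ with $f_*(x),f_*(y)>0$, fix $t\in(0,1)$, and put $w=(1-t)x+ty$. Choose $x',w',t'$ independently and uniformly within distance $\rho$ of $x,w,t$. Define $y'$ by $w'=(1-t')x'+t'y'$.

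The law of $(x',y',t')$ is absolutely continuous, so \eqref{ae} holds for it almost surely. Moreover, $y'$ has density $O(\rho^{-d})$ and lies within $O(\rho)$ of $y$. Hence, for any $a<f_*(x)^{1-t}f_*(y)^t$, the probability that $f(w')>a$ tends to $1$ as $\rho\to0$. This means that $f_*(w)\ge f_*(x)^{1-t}f_*(y)^t$. If $f_*$ were infinite at one point, this inequality would make it infinite on a set of positive measure. So $f_*$ is a log-concave density.
\end{proof}

\begin{corollary}
For a density $f$ on $\R^d$ and fixed $0<p<q<\infty$, the following are equivalent.
\begin{itemize}
\item[(i)] $f$ is a.e.\ equal to a log-concave density.
\item[(ii)] Every $f_{K,\theta}$ satisfies $V\le((4/3)^d-1)J^2<\infty$.
\item[(iii)] Every $f_{K,\theta}$ has varentropy at most $d$.
\item[(iv)] Every $f_{K,\theta}$ has finite $H_p$ and $H_q$, with $H_p-H_q\le d\big(\frac{\log p}{p-1}-\frac{\log q}{q-1}\big)$.
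\end{itemize}
In (iv), $\log p/(p-1)$ is read as $1$ at $p=1$, and likewise for $q$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{T1} with the orders in Remark \ref{R1}.
\end{proof}

\begin{remark}
Take $f$ uniform on a measurable set $A$ of finite positive volume. Then $A$ is convex up to a null set if and only if $\Var\langle\theta,X\rangle\le d$ under every density $f_{K,\theta}$. This is a converse to the inequality behind the $d$-self-concordance of the entropic barrier \cite{Ch}.
\end{remark}

\section{\bf Some Bounds for the Distance from Log-concavity}\label{s4}

For a compact interval $I$, write $\|b\|_I^2=|I|^{-1}\int_Ib^2$. Let $\Pi_I$ be the projection of $L^2(I)$ onto the closed cone of convex functions. It commutes with the addition of affine functions.

We need the usual description of this projection; compare \cite{GJW}. Let $\psi=\Pi_I\varphi$ and $b=\varphi-\psi$, and put $G(x)=\int_I(x-y)_+b(y)\,dy$. The \emph{knots} are the ends of $I$ and the points of the support of $\psi''$. Adding a convex function to $\psi$ shows that $b$ is orthogonal to affine functions and that $G\le0$. Removing a compactly supported part of $\psi''$ shows that $G$ vanishes at the knots, and then so does $G'$. Consequently $b=G''=0$ a.e.\ on the set of knots.

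We call the complementary intervals \emph{pieces}. On a piece $Q$, the function $\psi$ is affine, and $\int_Qb\chi=\int_QG\chi''\le0$ for smooth convex $\chi$. Hence $\Pi_Qb=0$.

The next lemma adapts the stopping argument of John and Nirenberg \cite{JN}.

\begin{lemma}\label{JN}
There is an absolute $c>0$ with the following property. If $\delta>0$ and $\|\varphi-\Pi_Q\varphi\|_Q\le\delta$ for every interval $Q\subset I$, then
\[
\frac1{|I|}\int_I\exp\big(c|\varphi-\Pi_I\varphi|/\delta\big)\le2 .
\]
\end{lemma}

\begin{proof}
Let $N(a)$ be the supremum, over $Q\subset I$, of the fraction of $Q$ on which $|\varphi-\Pi_Q\varphi|>a$. It suffices to prove $N(a+C\delta)\le N(a)/2$ for $a\ge0$, and we may work on a single piece. Rescale that piece to $[0,1]$ and subtract the affine part. This leaves a function $b$ with $\Pi_{[0,1]}b=0$ and $\|b\|_{[0,1]}\le\delta$.

For a dyadic interval $Q$, let $Q^*=3Q\cap[0,1]$. Select the maximal $Q$ with $\|b\|_{Q^*}>A\delta$. For a large absolute constant $A$, the maximal inequality gives $\sum|Q^*|\le\frac12$. Off the selected intervals, $|b|\le A\delta$ a.e.

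For a selected $Q$, maximality gives $\|b\|_{Q^*}\le C\delta$. So the convex function $\psi=\Pi_{Q^*}b$ has $\|\psi\|_{Q^*}\le C\delta$. It is therefore at least $-C\delta$ throughout $Q^*$, and at most $C\delta$ at distance $|Q|$ or more from the ends of $Q^*$. This gives $|\psi|\le C\delta$ on $Q$, unless $Q$ touches $0$ or $1$.

Suppose that $Q$ touches $0$; the other case is symmetric. At each knot $x>0$ of $\psi$,
\[
\int_0^x(x-y)\psi(y)\,dy=\int_0^x(x-y)b(y)\,dy\le0 .
\]
If such knots accumulate at $0$, then $\psi(0+)\le0$. Otherwise $\psi$ is affine up to the first such knot $x$. Then $\psi(x/3)\le0$ and $\psi(x)\ge-C\delta$, so $\psi(0+)\le C\delta$. In both cases $|\psi|\le C\delta$ on $Q$.

Thus $|b|\le C\delta+|b-\Pi_{Q^*}b|$ on each selected $Q$. Summing over these intervals proves the recursion.
\end{proof}

\begin{theorem}\label{T2}
There are $\varepsilon_0,C>0$, depending only on the three orders, such that the following holds. Let the density $f$ be continuous and positive on an open convex set $\Omega\subset\R^d$, and zero elsewhere. If $\E(f)\le\varepsilon\le\varepsilon_0$, then on every compact segment $I\subset\Omega$,
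\begin{equation}\label{stab}
\inf_{\psi\ \mathrm{convex}}\ \frac1{|I|}\int_I(\log f+\psi)^2\le\varepsilon+C\varepsilon^{11/10}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{slice}, we may work on $I$ in dimension one. Put $\varphi=-\log f$ and
\[
\delta(\ell)=\sup\{\|\varphi-\Pi_Q\varphi\|_Q:Q\subset I,\ |Q|\le\ell\}.
\]
Since $\varphi$ is uniformly continuous, $\delta(\ell)$ is continuous and $\delta(0+)=0$. We shall find $\delta_0>0$, depending only on the orders, such that
\begin{equation}\label{boot}
\delta=\delta(\ell)\le\delta_0\quad\Longrightarrow\quad\delta^2\le\varepsilon+C\delta^{2.2}.
\end{equation}
After decreasing $\delta_0$, the conclusion implies $\delta^2\le2\varepsilon$. If $\varepsilon_0<\delta_0^2/2$, then $\delta(\ell)$ can never reach $\delta_0$, and \eqref{stab} follows.

To prove \eqref{boot}, we may assume $\varepsilon<\delta^2$. It is enough to bound the residual on one piece of an interval of length at most $\ell$. Rescale the piece to $[0,1]$ and remove the affine part by a tilt. We obtain $b$ with $\Pi_{[0,1]}b=0$ such that $e^{-b}$ has excess at most $\varepsilon$ on $[0,1]$.

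\smallskip\noindent\emph{Step 1: expansion about the exponential law.}
Put $\sigma=\delta^{0.99}$. Lemma \ref{JN} gives $\int_{\{|b|>\sigma\}}e^{A|b|}=O(\delta^A)$ for every fixed $A>0$. We may therefore clip $b$ to $[-\sigma,\sigma]$: the resulting errors, in $L^2$ and in the integrals below, are smaller than any power of $\delta$. We also extend $b$ by zero.

Let $t\ge\delta^5$ and $0\le x\le1-\delta^{-0.01}t$. Apply the hypothesis to the interval $(x,1)$ with tilt $-1/t$. Extending the integrals to $(x,\infty)$ again costs less than any power of $\delta$. If $E_\alpha$ and $\Var_\alpha$ refer to $b(x+tY)$ with $Y\sim Exp(\alpha)$, then
\[
\log\int_0^\infty e^{-\alpha y-\alpha b(x+ty)}dy=-\log\alpha-\alpha E_\alpha b+\frac{\alpha^2}2\Var_\alpha b+O(\sigma^3).
\]
Here and below, error bounds also hold for the first two derivatives in $\alpha\in[\alpha_1,\alpha_3]$. Put
\[
k(y)=\D e^{-\alpha y}=y^2\int e^{-\alpha y}d\pi\ge0,
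\]
and note that $k(0)=k'(0)=0$. Applying $\D$ gives
\begin{equation}\label{exp}
-\int_0^\infty b(x+ty)k''(y)\,dy+\D\Big(\frac{\alpha^2}2\Var_\alpha b\Big)\le\varepsilon+C\sigma^3 .
\end{equation}

\smallskip\noindent\emph{Step 2: the linear term.}
Fix a smooth, compactly supported $g\ge0$, and let $g_s(x)=s\,g((x-x_0)/s)$ with $\delta^4\le s\le1$. Suppose that $g_s$ is supported in $[\frac12\delta^{1/4},1-\frac12\delta^{1/4}]$. Multiply \eqref{exp} by $g_s(x)$, with $t=s\sigma^{1/3}$, and integrate in $x$. Two integrations by parts in $y$ give
\[
t^2\int_0^\infty k(y)\int b(x)g_s''(x-ty)\,dx\,dy\ge-C_g\sigma^2s^2 .
\]
Removing the shift $ty$ changes the inner integral by at most $C_g\sigma ty/s$. Therefore
\begin{equation}\label{bump}
\int b\,g_s''\ge-C_g\Big(\frac{\sigma^2s^2}{t^2}+\frac{\sigma t}{s}\Big)=-2C_g\sigma^{4/3}.
\end{equation}

\smallskip\noindent\emph{Step 3: a convex approximation.}
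Let $\omega$ be a smooth even probability density supported in $[-\frac14,\frac14]$. Let $\chi$ be a smooth even cutoff supported in the same interval, equal to $1$ near $0$ and nonincreasing on $\R_+$. Put
\[
p(x)=x_+\chi(x),\qquad q(x)=(|\cdot|*\omega)(x)-|x| .
\]
The three functions
\[
(1-|x|)_+-p(1+x)-p(1-x)-q(x),\qquad p(x)-\tfrac12p(2x),\qquad q(x)-\tfrac12q(2x)
\]
are smooth, nonnegative and compactly supported. For the last one, use that $a\mapsto\int|x+ay|\omega(y)dy$ is even and convex. By telescoping, the tent $(s-|x|)_+$ is a sum of functions $g_{s'}$ with $s'=2^{-j}s$. There are at most four for each $j\ge0$, and $g$ ranges over a fixed finite list.

Let $\rho=\delta^4$, $\omega^\rho=\rho^{-1}\omega(\cdot/\rho)$ and $b_\rho=b*\omega^\rho$. A second difference of $b_\rho$ is the integral of $b$ against the second derivative of a translated tent convolved with $\omega^\rho$. By \eqref{bump}, each term with $s'\ge\rho$ contributes at least $-C\sigma^{4/3}$. For $s'<\rho$, the function $g_{s'}*\omega^\rho$ is a positive mixture of translates of $\rho\,\omega(\cdot/\rho)$ of total weight $O((s'/\rho)^2)$, so \eqref{bump} applies again. The total is at least $-C\sigma^{4/3}\log(1/\delta)$.

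Write $I_j=[j\delta^{1/4},1-j\delta^{1/4}]$ and $\kappa=\delta^{1.3}$. For small $\delta$ we have shown that
\[
b_\rho(x+s)+b_\rho(x-s)-2b_\rho(x)\ge-\kappa\qquad(x\pm s\in I_1).
\]
It follows that $b_\rho$ exceeds any of its chords in $I_1$ by at most $\kappa$. To see this, take $x$ where the difference is largest, and let $s$ be the distance to the nearer end of the chord. As in Hyers and Ulam \cite{HU}, the convex envelope $\psi$ of $b_\rho$ on $I_1$ then satisfies
\[
|b_\rho-\psi|\le\kappa,\qquad|\psi|\le\sigma .
\]
On $I_2$ its slope is at most $2\sigma\delta^{-1/4}$ in absolute value. Extend $\psi|_{I_2}$ along its end tangents to a convex function on $[0,1]$, still called $\psi$. Then $|\psi|\le5\sigma$.

\smallskip\noindent\emph{Step 4: the quadratic term.}
Put $r=b-b_\rho$ and $t=\delta^2$. For $x\in I_3$ and $0\le y\le\delta^{-0.01}$,
\[
b(x+ty)=\psi(x)+r(x+ty)+O(\kappa).
\]
The exponential density has bounded variation, so $E_\alpha r=O(\sigma\rho/t)$. Hence $\Var_\alpha b=E_\alpha r^2+O(\kappa\sigma)$.

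Integrate \eqref{exp} over $x\in I_3$. The linear term contributes $O(\sigma t)$, because $\int_0^\infty k''=0$. Also,
\[
\int_{I_3}E_\alpha r^2\,dx=\int_{I_3}r^2+O(\sigma^2t),\qquad\D(\alpha^2/2)=1 .
\]
Thus $\int_{I_3}r^2\le\varepsilon+C\kappa\sigma$, and so
\[
\int_0^1(b-\psi)^2\le\varepsilon+C\kappa\sigma+C\sigma^2\delta^{1/4}\le\varepsilon+C\delta^{2.2}.
\]
The same bound holds for the unclipped $b$, whose best convex approximation is zero. This proves \eqref{boot}.
\end{proof}

For the next theorem we use a result of D\"umbgen et al.\ \cite[Theorems 2.2 and 2.7]{DSS}. If $f$ is a positive density on a compact interval $I$, there is a log-concave density $f^*$ on $I$, positive in its interior and with the same mean, such that
\begin{equation}\label{DSS}
G(x)=\int_I(x-y)_+\big(f(y)-f^*(y)\big)\,dy\ge0,
\end{equation}
with equality at every knot of $\log f^*$.

\begin{theorem}\label{T3}
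Under the assumptions of Theorem \ref{T2}, with $d=1$ and a possibly smaller $\varepsilon_0$, there is a log-concave density $g$ such that
\[
\int f\log\frac fg\le C\varepsilon,\qquad\int|f-g|\le C\sqrt\varepsilon .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{T1}, we may assume $\varepsilon>0$. First replace $f$ by its normalized restriction to a compact interval $I\subset\Omega$, and take $f^*$ as in \eqref{DSS}. As before, $G=G'=0$ at the knots, and $f=f^*$ a.e.\ on the set of knots. On each piece, $\log f^*$ is affine, and $f$ and $f^*$ have the same mass and first moment.

Normalize one piece to have mass $1$. After an affine change of variables, it is $[0,L]$ with $L\ge1$, and $f^*(x)\le Ce^{-x}$. With $\varphi=-\log f$, the relative entropy on this piece is at most
\[
\mathcal J=\int_0^L(f-f^*)\log\frac f{f^*}=-\int_0^L\varphi\,G''<\infty .
\]

Take a smooth nonnegative partition of unity $\chi_j$ on $[0,L]$, with $|\chi_j^{(i)}|\lesssim2^{-ij}$ for $i\le2$. Choose it so that $\chi_j$ is supported in $Q_j$, where $Q_0=[0,2]\cap[0,L]$ and $Q_j=[2^{j-1},2^{j+1}]\cap[0,L]$. Put $b_j=\varphi-\Pi_{Q_j}\varphi$ and $\delta=\sqrt{2\varepsilon}$. Theorem \ref{T2} gives $\|b_j\|_{Q_j}\le\delta$.

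The function $\chi_jG$ is nonnegative and vanishes with its derivative at both ends of $Q_j$. So every convex function in $L^2(Q_j)$ has a nonnegative integral against $(\chi_jG)''$. Also, $G(x)=\int_x^L(y-x)(f-f^*)\,dy$, which gives on $Q_j$
\[
|\chi_j''G|+|\chi_j'G'|\lesssim4^{-j}\int_0^L(1+y)|f-f^*|\,dy .
\]
Consequently
\[
\mathcal J\le\sum_j\int_{Q_j}|b_j|\,|(\chi_jG)''|\le\int_0^LW|f-f^*|,\qquad W=\sum_j\chi_j|b_j|+C\delta(1+x).
\]
For $r>0$ and $W\ge0$, separating the cases $|\log r|\ge2W$ and $|\log r|<2W$ gives
\[
W|r-1|\le\tfrac12(r-1)\log r+2W^2e^{2W}.
\]
Take $r=f/f^*$ and use Lemma \ref{JN}. For small $\delta$ this yields
\[
\mathcal J\le4\int_0^LW^2e^{2W}f^*\lesssim\delta^2 .
\]
Summing over the pieces, weighted by their masses, proves the entropy bound on $I$.

Now let $I$ increase to $\Omega$. By Pinsker's inequality, the densities $f^*$ eventually lie within total variation $\frac12$ of the original $f$. Log-concave densities with this property have bounded means and variances bounded away from $0$ and $\infty$, so they are relatively compact in $L^1$. Let $g$ be a limit point. Lower semicontinuity of relative entropy and Pinsker's inequality finish the proof.
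\end{proof}

Finally, we show that the leading constant in Theorem \ref{T2} and both orders in Theorem \ref{T3} are optimal.

\begin{theorem}\label{T4}
For every sufficiently small $v>0$ and every $\eta>0$, there is a smooth positive density $f$ on $[0,1]$ such that
\[
\E(f)\le v+\eta,\qquad\inf_{\psi\ \mathrm{convex}}\int_0^1(\log f+\psi)^2\ge v-\eta,
\]
and such that $\int|f-g|\ge c\sqrt v$ and $\int f\log(f/g)\ge cv$ for every log-concave density $g$.
\end{theorem}

\begin{proof}
For $0<a\le1$, put
\[
s(a)=\D\log\int_0^1e^{-\alpha a\cos2\pi x}dx=\frac{a^2}2+O(a^3),
\]
where $\pi$ now has its usual meaning. We claim that, for every smooth $\varphi$ on $[0,1]$,
\begin{equation}\label{add}
\limsup_{N\to\infty}\E\big(e^{-\varphi-a\cos2\pi Nx}\big)\le\max\{\E(e^{-\varphi})+s(a),\,Ca\},
\end{equation}
with $C$ independent of $\varphi$.

Take any intervals $I_N$ and tilts $\theta_N$, and let $t_N=\min(|I_N|,1/|\theta_N|)$. After rescaling by $t_N$ and possibly reflecting, the tilt is $e^{-\beta y}$ on $[0,L]$. Here either $L=1$ and $0\le\beta\le1$, or $L\ge1$ and $\beta=1$. Pass to a subsequence on which $Nt_N$ tends to infinity or stays bounded. In the first case, periodic averaging shows that the cosine adds $s(a)+o(1)$ to $S$. In the second case $t_N\to0$, so by dominated convergence $\varphi$ changes $S$ only by $o(1)$. What remains is a truncated exponential density times a factor $e^{O(a)}$, and this has $S\le s_0+Ca$. The claim follows.

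Now take $a=\sqrt{2v/n}$, $\varphi=a\sum_{j=1}^n\cos2\pi N_jx$ and $f\propto e^{-\varphi}$, where each $N_{j+1}$ is a large odd multiple of the integer $N_j$. Applying \eqref{add} repeatedly, from $\varphi=0$, we can arrange
\[
\E(f)\le Ca+ns(a)+\eta/2\le v+\eta
\]
for large $n$ and any $N_1$. Also $\int\varphi^2=v$.

For fixed $n$, both $\varphi$ and $\operatorname{sign}\varphi$ are bounded and change sign under translation by $1/(2N_1)$. So they tend to zero weak-$*$ as $N_1\to\infty$. Convex functions in the unit ball of $L^2[0,1]$ are relatively compact in $L^1$. Hence $\|\Pi_{[0,1]}\varphi\|_{[0,1]}\to0$, which gives the second assertion.

If $n$ and the frequency ratios are large, the law of $\varphi$ under Lebesgue measure is close to $N(0,v)$, and its exponential moments of orders $\pm1$ and $\pm2$ are close to the normal ones. Thus $-\int f\operatorname{sign}\varphi\gtrsim\sqrt v$, and $f$ is within $O(\sqrt v)$ of the uniform density in $L^1$. We need only consider log-concave $g$ within total variation $\frac12$ of the uniform density. These form a relatively compact set in $L^1$, so $\int_0^1g\operatorname{sign}\varphi\to0$ uniformly as $N_1\to\infty$. Hence $\int|f-g|\gtrsim\sqrt v$, and Pinsker's inequality gives the entropy bound.
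\end{proof}

\begin{remark}
In this construction $\varphi$ takes the values $\pm\sqrt{2vn}$ alternately. So a small excess gives no bound on the uniform distance from $\log f$ to the concave functions.
\end{remark}

\section{\bf Concluding Remarks}

Each of the sharp varextropy, varentropy and R\'enyi entropy bounds considered here characterizes log-concavity when it is imposed on all tilted truncations. This holds for arbitrary densities in every dimension. For densities that are continuous and positive on an open convex support, a small excess controls the distance from concavity on every segment, with the optimal leading constant. In dimension one it also controls the relative entropy to the log-concave class, with the optimal order.

Two questions are left open. We have not removed the continuity and positivity assumptions from Theorems \ref{T2} and \ref{T3}, and we have not proved an analogue of Theorem \ref{T3} for $d\ge2$.

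\end{document}
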